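# Minimal boolean patterns: a short proof of the single-deletion characterization

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Zaki characterized the minimal expressions in disjunctive normal form (DNF) over a dataset: an expression is minimal exactly when deleting any one clause, or any one literal, changes the set of transactions that satisfy it. We prove this theorem in full from one chain of set inclusions, with no case analysis and no auxiliary lemma. The underlying idea is classical in switching theory. We also examine their $1/\alpha$ bound on the non-uniformity of sampling, and show that it is false as stated. It holds on a connected state space if the self-loop probability is constant and every minimal expression has a non-minimal neighbor.

**Keywords** Minimal generators · Minimal boolean expressions · Prime implicants · Pattern sampling

## 1 Introduction

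Many boolean patterns can describe the same transactions, so it is natural to mine only those that cannot be shortened. For itemsets it clearly suffices to test one deletion at a time, since deleting items can only enlarge the set of satisfying transactions. For DNF expressions, deletions can cancel each other.

Consider the running example of Li and Zaki (2016), in which item $A$ occurs in transactions $1,2,4$, item $B$ in $1,3,5$, and item $D$ in $2,4$. The expression ($A$ AND $B$) OR $D$ describes transactions $1,2,4$. Deleting $D$ loses two of them, and then deleting $B$ wins both back. The main structural result of Li and Zaki, their Theorem 1, says that single deletions nevertheless decide minimality. In the example, $B$ could have been deleted at the outset.

This note contains the following:

(a) We prove the characterization for every dataset and every DNF expression, with negated items allowed. The original proof chooses a minimal subexpression, embeds its clauses, and treats bijective and non-bijective embeddings separately. Ours needs none of these steps, and it closes a gap in the non-bijective case.

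(b) Since the characterization serves a sampling algorithm, we also treat the sampling guarantee (their Theorems 2 and 3). It cannot be proved as stated. We give counterexamples and prove a corrected version for connected state spaces.

### 1.1 Preliminaries

*Boolean expressions:* A *literal* is an item or its negation. A *clause* is a nonempty set of literals, read as their AND. A *DNF expression* $Z=\bigvee_{i=1}^n Z_i$ is a finite set of clauses, read as their OR. We abbreviate ($A$ AND $B$) OR $D$ to $AB|D$.

*Tidsets:* The *tidset* $T(\cdot)$ of a clause or expression is the set of transactions that satisfy it. Thus $T(Z)=\bigcup_i T(Z_i)$, the empty disjunction has the empty tidset, and for clauses $C\subseteq C'$ we have $T(C')\subseteq T(C)$.

*Minimal expressions:* We write $Y\subseteq Z$ if the clauses of $Y$ can be mapped injectively to clauses of $Z$ that contain them.

**Definition 1** An expression $Z$ is *minimal*, or a *minDNF*, if $Y\subseteq Z$ and $T(Y)=T(Z)$ imply $Y=Z$.

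*Conventions:* We write $Z^{i,z}$ for the result of deleting the literal $z$ from the clause $Z_i$. As in Li and Zaki's sampler, a clause disappears when its only literal is deleted. One may instead admit an empty clause, satisfied by all transactions, and Sect. 3 then holds verbatim. Treating expressions as sets loses nothing: an expression with a repeated clause is neither minimal nor satisfies property (a) below, and merging repeated clauses preserves tidsets.

## 2 Related work

Minimal DNF expressions were mined by Zhao et al. (2006), and the sampling approach first appeared in Li and Zaki (2012). Soulet and Rioult (2014) study minimality tests for other pattern languages.

Our point of comparison is the proof in Li and Zaki (2016). In its non-bijective case, it infers from $T(Y)=T(Z)$ that a clause of $Z$ missed by the embedding is covered by the other clauses of $Z$. For $Z=AB|D$ and $Y=A$ above, this inference fails, since $T(D)=\{2,4\}$ and $T(AB)=\{1\}$. One must first rule out shortened clauses. Once that is done, there is no reason to distinguish the two cases.

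The idea of our proof is not new. When the dataset contains every truth assignment, the two properties in Theorem 1 say that $Z$ is an irredundant disjunction of prime implicants, notions due to Quine (1952). The closest earlier result is in circuit testing: in an irredundant single-output two-level circuit, a test set for all single stuck-at faults detects all multiple stuck-at faults (Kohavi and Kohavi 1972; Schertz and Metze 1972; see Jacob and Agrawal 1992 for its failure with several outputs). The customary proof separates faults that shorten a surviving term from faults that only remove terms, and exhibits a test vector for each kind. We use the same observation, without test vectors or cases. Relative to that classical argument, our gain is only one of presentation. No result from these works is assumed below.

## 3 Characterizing minimal boolean expressions

**Theorem 1** (Li and Zaki 2016) *A DNF expression $Z=\bigvee_{i=1}^n Z_i$ is a minDNF if and only if*

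*(a) $T(Z_i)\not\subseteq\bigcup_{j\ne i}T(Z_j)$ for every $i$, and*

*(b) $T(Z^{i,z})\neq T(Z)$ for every $i$ and every $z\in Z_i$.*

*Proof* If (a) or (b) fails, deleting the offending clause or literal gives a proper subset of $Z$ with the same tidset.

Conversely, assume (a) and (b), and let $Y\subseteq Z$ with $T(Y)=T(Z)$. No clause $C$ of $Y$ is contained in a shortened clause $Z_i\setminus\{z\}$ with $z\in Z_i$, for then

$$T(Z)\;\subseteq\;T(Z^{i,z})\;=\;T(Z)\cup T(Z_i\setminus\{z\})\;\subseteq\;T(Z)\cup T(C)\;=\;T(Z),$$

contrary to (b). So every clause of $Y$ is a clause of $Z$. By (a), omitting any clause of $Z$ loses a transaction, so $Y=Z$. □

Each property is used once, and injectivity is never used. Hence a minDNF $Z$ differs in tidset from every other expression whose clauses are contained in clauses of $Z$, even if several of them come from the same clause. These are the term-wise subformulas of de Haan and Szeider (2013).

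The circuit-testing statement has the following dataset form, where $\triangle$ denotes symmetric difference.

**Corollary 1** *For every proper subset $Y$ of $Z$, there is an expression $W$, obtained from $Z$ by deleting one clause or one literal, such that $T(W)\,\triangle\,T(Z)\subseteq T(Y)\,\triangle\,T(Z)$.*

*Proof* Discard the transactions on which $Y$ and $Z$ disagree. Over the remaining ones $Z$ is not minimal, so by Theorem 1 some single deletion $W$ agrees with $Z$ on all of them. □

## 4 Sampling minimal DNF expressions

This section is independent of the proof above.

*State space:* The states of Li and Zaki's chain are the frequent DNF expressions in which every clause is a minimal AND-clause (no proper subset has the same tidset) and no clause contains another. Two states are neighbors if one arises from the other by deleting a literal. A state $u$ has $d_u$ neighbors, of which $d_u^m$ are minDNFs and $d_u^n$ are not.

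*Transition probabilities:* Fix $0<\alpha<1$ and $c>0$. Neighboring states carry the symmetric weight

$$w(u,v)=w(v,u)=\begin{cases}(1-\alpha)c/\max(d_u^m,d_v^m)&\text{if both are minDNFs,}\\ \alpha c/d_u^n&\text{if $u$ is a minDNF and $v$ is not,}\\ 1&\text{if neither is a minDNF.}\end{cases}$$

Let $w(u)$ be the total weight of the edges at $u$. The chain stays at $u$ with probability $\beta_u\in(0,1)$, and moves to a neighbor $v$ with probability $p(u,v)=(1-\beta_u)\,w(u,v)/w(u)$. Its *non-uniformity* is the largest ratio between the stationary probabilities of two minDNFs.

Li and Zaki set $\beta_u=1/(d_u+1)$, although their proof treats it as a constant. They assert that the chain is irreducible and has non-uniformity at most $1/\alpha$. Both assertions can fail. In the two examples below there are no negated items, the support thresholds equal one, and there is no overlap constraint.

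*Example 1* Take the six transactions $A,B,C,AB,AC,BC$. The state $AB|AC|BC$ is a minDNF by Theorem 1. Adding or deleting any literal makes one clause contain another, so this state has no neighbors, and the state space is disconnected.

*Example 2* Take the four transactions $AB$, $A$, $C$, $\emptyset$. The only frequent clause with several items is $AB$, which is not minimal since $T(AB)=T(B)$. The states are therefore the disjunctions of single items. They form a connected graph, and only $A|B$ and $A|B|C$ are non-minimal.

All neighbors of $C$ are minDNFs, so $w(C)\le(1-\alpha)c$. The state $A$ has the non-minimal neighbor $A|B$, so $w(A)\ge\alpha c$. Also $d_A=d_C$. These facts hold whether or not the empty expression is kept as a state. By Eq. (1) below, the non-uniformity is at least $\alpha/(1-\alpha)$. At Li and Zaki's default value $\alpha=0.9$ this is $9$, whereas $1/\alpha<1.12$.

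The next theorem states what does hold. The weight computation is Li and Zaki's, and part (b) is the familiar Metropolis device of placing unused weight on a self-loop.

**Theorem 2** *On a connected component of the state space with at least two states, the chain is reversible and converges to the stationary distribution*

$$\pi(u)\;\propto\;\frac{w(u)}{1-\beta_u}.\tag{1}$$

*(a) Suppose that every minDNF in the component has a non-minimal neighbor. Then the non-uniformity is at most $1/\alpha$ if $\beta_u$ is constant, and at most $2/\alpha$ if $\beta_u=1/(d_u+1)$.*

*(b) Without that assumption, setting $\beta_u=1-w(u)/(2c)$ at every minDNF makes all minDNFs of the component equally likely under $\pi$.*

*Proof* A finite irreducible chain with positive self-loop probabilities converges to a unique stationary distribution, and any distribution satisfying detailed balance is stationary (Levin and Peres 2017). For $\pi$ as in (1), the product $\pi(u)p(u,v)$ is a constant multiple of $w(u,v)$, which is symmetric. This gives detailed balance.

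At a minDNF $u$, the edges to minDNFs have total weight at most $(1-\alpha)c$. The remaining edges, if there are any, have total weight exactly $\alpha c$. Thus $0<w(u)\le c$ always, and $w(u)\ge\alpha c$ under the assumption of (a).

Part (a) now follows from (1), since $1/(1-\beta_u)$ is either constant or equal to $1+1/d_u\in(1,2]$. In (b) we have $\beta_u\in[1/2,1)$, and the right side of (1) equals $2c$ at every minDNF. □

## 5 Conclusions

The characterization of minimal DNF expressions follows from using its two properties in the right order. Property (b) forces a subexpression with the same tidset to consist of whole clauses, and property (a) forces it to contain all of them. The accompanying $1/\alpha$ sampling bound needs additional hypotheses, although a change of self-loop probabilities gives exact uniformity on each connected component. We make no claim about the rate of convergence.

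## References

de Haan R, Szeider S (2013) The parameterized complexity of reasoning problems beyond NP. arXiv:1312.1672

Jacob J, Agrawal VD (1992) Multiple fault detection in two-level multi-output circuits. J Electron Test 3(2):171–173

Kohavi I, Kohavi Z (1972) Detection of multiple faults in combinational logic networks. IEEE Trans Comput C-21(6):556–568

Levin DA, Peres Y (2017) Markov chains and mixing times, 2nd edn. American Mathematical Society, Providence

Li G, Zaki MJ (2012) Sampling minimal frequent boolean (DNF) patterns. In: 18th ACM SIGKDD international conference on knowledge discovery and data mining

Li G, Zaki MJ (2016) Sampling frequent and minimal boolean patterns: theory and application in classification. Data Min Knowl Disc 30:181–225

Quine WV (1952) The problem of simplifying truth functions. Am Math Mon 59(8):521–531

Schertz DR, Metze G (1972) A new representation for faults in combinational digital circuits. IEEE Trans Comput C-21(8):858–866

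Soulet A, Rioult F (2014) Efficiently depth-first minimal pattern mining. In: Pacific-Asia conference on knowledge discovery and data mining

Zhao L, Zaki MJ, Ramakrishnan N (2006) Blosom: a framework for mining arbitrary boolean expressions. In: 12th ACM SIGKDD international conference on knowledge discovery and data mining
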